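\documentclass[aps,prb,10pt,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\pv}{\mathrm{p.v.}\!\!}

\begin{document}

\title{Probing weakly broken symmetries through level statistics:\\ two thresholds for circular ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An unresolved symmetry turns a chaotic spectrum into a superposition of random matrix spectra, whose gap ratios reveal the number and the sizes of the sectors. We determine what is left of this information when the symmetry is weakly broken. The model consists of a fixed number of independent circular-ensemble blocks of comparable sizes, mixed by Dyson's Brownian motion. The squared coupling $\Lambda$, in units of the level spacing, is at least a small power of the dimension $N$ and much smaller than $N$. We prove that $n\le\Lambda^{3-\delta}$ consecutive levels are close in total variation to those of a single block, distorted by an independent smooth Gaussian function. The symmetry enters through one number $\nu_1$, assumed to be at least one. It is the number of sectors for nondegenerate blocks of the same class as the perturbation, and the order of the group for a multiple of a regular representation. Two thresholds follow. If $\nu_1>1$, no test detects the symmetry from $n\ll\Lambda$ levels, $n\gg\Lambda$ levels determine $\nu_1$, and we identify the crossover exactly. No other feature of the blocks can be detected from $\Lambda^{3-\delta}$ levels. From $\Lambda^{3+\delta}$ levels one recovers a second invariant, which for orthogonal blocks depends on their sizes.
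\end{abstract}

\maketitle

\section{Introduction}

Symmetries decide which random matrix ensemble describes a chaotic quantum system. Antiunitary symmetries select one of Dyson's three classes~\cite{Dyson3}. Unitary symmetries split the Hilbert space into sectors, and it is within each sector that random matrix statistics are expected~\cite{BGS}. If the sectors are not resolved, one observes a superposition of independent spectra~\cite{RP}.

This argument can be run backwards, so that the spectrum becomes a probe of the symmetry. Ratios of consecutive gaps~\cite{OH,ABGR} are well adapted to the task, since they need no unfolding. Giraud, Mac\'e, Vernier and Alet~\cite{GMVA} computed their distribution for a superposition of blocks, and used it to find the number and the sizes of the sectors in several many-body models. Other diagnostics use higher-order ratios~\cite{TS,VTS} or cross form factors~\cite{BZLR}.

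Many symmetries are only approximate, and Ref.~\cite{GMVA} ends by asking about weakly coupled blocks. The relevant parameter $\Lambda$ is the mean square coupling divided by the squared level spacing~\cite{FKPT,GW,PS,Leitner}. Since many-body spacings are exponentially small, even a tiny perturbation gives a large $\Lambda$. The statistics of a fixed number of neighbouring levels are then those of one block~\cite{LSY,SYY}, while the two-point function keeps a trace of the symmetry at long range~\cite{GW,WS}. These results concern particular statistics. They do not say what the best possible analysis of $n$ consecutive levels can achieve.

Here we answer this question for circular ensembles, the usual models of Floquet systems. We take a fixed number of independent blocks of comparable sizes, a Brownian perturbation, and $\Lambda$ at least a small power of the dimension. We find the joint law of up to $\Lambda^{3-\delta}$ consecutive levels, with an error that is small in total variation and hence for all tests at once. On this range the broken symmetry acts as a random error in the unfolding of a single block. For nondegenerate orthogonal blocks with a time-reversal invariant perturbation, it follows that the number of sectors becomes visible at $n\asymp\Lambda$. We show that their sizes first become visible at $n=\Lambda^{3+o(1)}$.

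Section~\ref{sec:setting} defines the model and states the results. The joint law is derived in Sec.~\ref{sec:law} and the two thresholds in Sec.~\ref{sec:detect}. Section~\ref{sec:ill} gives examples, and Sec.~\ref{sec:end} discusses earlier work and open cases.

\section{The setting}
\label{sec:setting}

\subsection{Random matrix ensembles}

Levels are placed on the circle $\R/N\Z$. The circular ensemble of index $\beta\in\{1,2,4\}$ with $M$ levels has density proportional to
\begin{equation}
\prod_{j<k\le M}\Big|\sin\frac{\pi(x_j-x_k)}{N}\Big|^{\beta}.
\label{eq:cbe}
\end{equation}
We call the case $M=N$ a \emph{single block}.

A \emph{block structure} consists of $m$ independent circular ensembles. Block $a$ has index $\beta_a\in\{1,2,4\}$ and $N_a$ levels, each repeated $d_a$ times, with $\sum_ad_aN_a=N$. The degeneracies $d_a$ allow for non-Abelian symmetries. Throughout, $m$, $\beta_a$ and $d_a$ are fixed as $N\to\infty$, and each $\mu_a=N_a/N$ has a positive limit.

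\subsection{Weak symmetry breaking: the Dyson approach}

We list the levels as a nondecreasing sequence $(x_j)_{j\in\Z}$ with $x_{j+N}=x_j+N$, and initially $x_0\le0<x_1$. A perturbation of class $\beta\in\{1,2,4\}$ that ignores the blocks makes them follow Dyson's Brownian motion~\cite{DysonBM,PS},
\begin{equation}
dx_j=\sigma\,dB_j+F_j(x)\,dt,\qquad F_j(x)=\sum_{k\in\Z,\,k\ne j}\frac1{x_j-x_k},\qquad \sigma^2=\frac2\beta .
\label{eq:dbm}
\end{equation}
Here $B_1,\dots,B_N$ are independent Brownian motions, $B_{j+N}=B_j$, and sums over $\Z$ are taken symmetrically. Equation~\eqref{eq:dbm} has a unique strong solution, also from degenerate initial data, and levels do not collide at positive times~\cite{CL}. For $\beta=2$ it describes the eigenphases of $U(t+dt)=e^{2\pi\ii\,dH/N}U(t)$, where $dH$ is a GUE matrix with $\E|dH_{jk}|^2=dt$. The time $t=\Lambda$ is therefore the parameter of the Introduction.

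The observed data are $n<N$ consecutive gaps. With $J$ uniform in $\{1,\dots,N\}$ and independent of the levels, the \emph{window} of a configuration $x$ is the vector $(x_{J+j}-x_J)_{1\le j\le n}$. We write $X$ for the window of $x(\Lambda)$, and $Y$ for that of a single block $y$ of index $\beta$. We write $\dtv$ for the total variation distance between laws. The best test between two laws has error probabilities that add up to $1-\dtv$.

\subsection{Summary of the results}

Two invariants of the block structure appear:
\begin{equation}
\nu_1=\sum_a\frac{\beta d_a^2}{\beta_a},\qquad
\nu_2=\sum_a\frac{\beta d_a^2}{\beta_a}\,\frac{2/\beta_a-1}{\mu_a}.
\end{equation}
If $\beta_a=\beta$ and $d_a=1$, then $\nu_1=m$ and $\nu_2=(2/\beta-1)\sum_a1/\mu_a$. With independent standard Gaussian variables $\mathsf a_l,\mathsf b_l$, define the harmonic function
\begin{equation}
G(E+\ii\eta)=\frac1{\pi\sqrt\beta}\sum_{l\ge1}\frac{e^{-2\pi l\eta/N}}{\sqrt l}
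\Big(\mathsf a_l\cos\frac{2\pi lE}N+\mathsf b_l\sin\frac{2\pi lE}N\Big).
\label{eq:G}
\end{equation}
Take $G$ independent of $y$, and let $\widetilde Y$ be the window of the distorted block
\begin{equation}
y_j+\sqrt{\nu_1-1}\;G(y_j+\ii\pi\Lambda),\qquad j\in\Z.
\label{eq:distorted}
\end{equation}
In all statements $\delta>0$ is fixed and arbitrary.

\begin{theorem}[Joint law]\label{th:law}
Let $\nu_1\ge1$ and $\epsilon>0$. For all large $N$, all $N^\delta\le\Lambda\le N$ and all $n<N$,
\[
\dtv(X,\widetilde Y)\le N^\epsilon\Big(\sqrt{n/\Lambda^3}+\Lambda^{-1/3}\Big).
\]
\end{theorem}

For $0<\xi<\infty$, let $\Delta(\xi)$ be the total variation distance between the centred Gaussian fields on $(0,\xi)$ with covariances
\begin{equation}
-\log|u-u'|\qquad\text{and}\qquad-\log|u-u'|-(\nu_1-1)\log|u-u'+2\pi\ii| ,
\label{eq:cov}
\end{equation}
both tested against smooth compactly supported functions of zero integral. Set $\Delta(0)=0$ and $\Delta(\infty)=1$.

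\begin{theorem}[First threshold]\label{th:first}
Let $\nu_1>1$, $N^\delta\le\Lambda=o(N)$ and $n/\Lambda\to\xi\in[0,\infty]$. Then $\dtv(X,Y)\to\Delta(\xi)$, and $0<\Delta(\xi)<1$ for $0<\xi<\infty$. If $\xi=\infty$ and $\beta,\Lambda$ are known, a function of the sequence of ratios $(X_{j+1}-X_j)/(X_j-X_{j-1})$ converges to $\nu_1$ in probability.
\end{theorem}

\begin{theorem}[Second threshold]\label{th:second}
Let $X$ and $X'$ come from two block structures with the same $N$, $\beta$, $\Lambda$ and $\nu_1\ge1$, where $N^\delta\le\Lambda\le N$.
\begin{itemize}
\item[(a)] If $n\le\Lambda^{3-\delta}$, then $\dtv(X,X')\to0$.
\item[(b)] If $\Lambda^{3+\delta}\le n<N$, then $\nu_2$ can be estimated consistently from $X$, given $N,\beta,\Lambda,\nu_1$. In particular $\dtv(X,X')\to1$ if the two limits of $\nu_2$ differ.
\end{itemize}
\end{theorem}

Part (b) shows that the exponent $3$ in Theorem~\ref{th:law} cannot be increased in general. If all blocks are unitary, then $\nu_2=0$, and we do not claim that $3$ is optimal in that case.

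\section{Analytical results: the joint law}
\label{sec:law}

This section proves Theorem~\ref{th:law}. Readers mainly interested in examples may go on to Sec.~\ref{sec:ill}. We first show that the distorted block almost solves Eq.~\eqref{eq:dbm}. We then couple it to the true spectrum with an error $1/\Lambda$ on each level. Finally we remove this error inside the window by a small change of the noise.

We write $A\prec A'$, or $A=O_\prec(A')$, if $\mathbb P(|A|>N^\epsilon A')\le N^{-p}$ for all $\epsilon,p>0$ and large $N$, uniformly in deterministic parameters. For polynomially bounded quantities, such estimates can be integrated over parameters and passed to expectations. The norm $\|\cdot\|$ is the supremum norm, and sums without a range run over one period.

\subsection{Counting function and rigidity}

Let $z=E+\ii\eta$ with $\eta>0$, and put
\[
\kappa(w)=\frac\pi N\cot\frac{\pi w}N,\qquad \kappa_j=\kappa(x_j-z),\qquad \kappa'_j=\kappa'(x_j-z),\qquad K_\eta(w)=\frac{\eta}{\pi(w^2+\eta^2)} .
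\]
The fluctuation of the counting function is the periodic function $D(w)=w-\max\{j:x_j\le w\}$, whose mean over a period we denote by $\bar D$. For smooth periodic $\varphi$,
\begin{equation}
\sum_j\varphi(x_j)-\int_0^N\varphi=\int_0^N\varphi'D .
\label{eq:ibp}
\end{equation}
We also use
\begin{equation}
h(z)=(K_\eta*D)(E),\qquad s(z)=\sum_j\kappa_j-\ii\pi=-\int_\R\frac{D(w)\,dw}{(w-z)^2}.
\label{eq:hs}
\end{equation}
They satisfy $\pi\partial_Eh=-\mathrm{Im}\,s$, $\pi\partial_\eta h=-\mathrm{Re}\,s$ and $\pi\partial_{x_j}h=\mathrm{Im}\,\kappa_j$.

A random configuration is \emph{rigid} if $\|D\|\prec1$, or equivalently $\max_j|x_j-j|\prec1$. In that case $s^{(k)}(z)\prec\eta^{-k-1}$. For two rigid configurations and $\eta\ge1$,
\begin{equation}
h^x(z)-h^{x'}(z)=\sum_{j\in\Z}\int_{x'_j}^{x_j}K_\eta(w-E)\,dw=\sum_{j\in\Z}K_\eta(j-E)(x_j-x'_j)+O_\prec(1/\eta).
\label{eq:hdiff}
\end{equation}

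The addition formula for the cotangent reads
\begin{equation}
\kappa(w-z)\kappa(w-z')=\kappa(z-z')\,[\kappa(w-z)-\kappa(w-z')]-\pi^2/N^2 .
\label{eq:cot}
\end{equation}
Consider $\mu N$ levels, with $s=\sum_j\kappa_j-\ii\pi\mu$ and $F_j=\sum_{k\ne j}\kappa(x_j-x_k)$. Symmetrizing in $j,k$ and using Eq.~\eqref{eq:cot} gives
\begin{equation}
\sum_j\big(\kappa_jF_j+\beta^{-1}\kappa_j'\big)=-\big(\ii\pi\mu s+\tfrac12s^2+bs'\big),\qquad b=\beta^{-1}-\tfrac12 .
\label{eq:key}
\end{equation}
Integration by parts against the density~\eqref{eq:cbe} then yields, for smooth $f$, the loop equation
\begin{equation}
\E\big[(\ii\pi\mu s+\tfrac12s^2+bs')f\big]=\beta^{-1}\,\E\sum_j\kappa_j\,\partial_jf .
\label{eq:loop}
\end{equation}

Finally, let $x$ and $x'$ solve Eq.~\eqref{eq:dbm} with the same noise and with additional drifts $e$ and $e'$. Their difference $v=x-x'$ obeys
\begin{equation}
\dot v_j=-\sum_{k\in\Z,\,k\ne j}c_{jk}(v_j-v_k)+e_j-e'_j,\qquad c_{jk}=\frac1{(x_j-x_k)(x'_j-x'_k)}>0 .
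\label{eq:par}
\end{equation}
Evaluating this at an extremum gives the maximum principle $\frac{d}{dt}\|v\|\le\|e-e'\|$.

\begin{lemma}\label{l:rig}
The solution of Eq.~\eqref{eq:dbm} started from a block structure satisfies $\sup_{t\le N\log N}\|D_t\|\prec1$.
\end{lemma}

\begin{proof}
Rigidity of a single block is known~\cite{Lambert}. We recall a short proof by the method of Ref.~\cite{BMP}. Put $\rho=\pi+\mathrm{Im}\,s\ge0$, so that $\E\rho=\pi$. For $\eta\le N$ we have $|\kappa_j|\le C/\eta$ and $\sum_j|\kappa'_j|\le\rho/\eta$. The imaginary part of Eq.~\eqref{eq:loop} with $f=s^{q-1}\bar s^q$ gives
\[
\E[(\pi+\rho)|s|^{2q}]\le C_q\,\E\big[\rho\,(|s|^{2q-1}\eta^{-1}+|s|^{2q-2}\eta^{-2})\big].
\]
By Young's inequality, $\E|s|^{2q}\le C_q\eta^{-2q}$. For $0\le w\le N$, integrate $\nabla h$ from $\ii N^{-2p}$ up to height $N$, across, and down to $w+\ii N^{-2p}$. The result has $L^{2q}$ norm $O(\log N)$. For $p\ge1$ it equals $D(w)-D(0)+O(1)$ unless a level lies within $N^{-p}$ of $0$ or $w$, which has probability $O(N^{-p})$. A union bound over integers $w$ and the monotonicity of $w-D(w)$ give $\|D\|\prec1$. Adding counting functions shows that every block structure is rigid.

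Now let $y(t)$ start from a single block. As a set of points it is stationary, and $\bar D_t-\bar D_0$ is a Brownian motion of variance $\sigma^2t/N$. So $y(t)$ is rigid at each fixed $t\le N\log N$. For a fixed mollifier $\varphi$, the process $\varphi*D_t(w)$ has drift and diffusion coefficients bounded by $CN^2$, because the singularity of $F$ cancels on symmetrizing. A union bound over a polynomially fine grid, and again monotonicity, make the estimate uniform in time. The maximum principle transfers it from $y$ to $x$.
\end{proof}

\subsection{Long-wavelength fluctuations}

We realize $dB_j$ as the integral over $[j,j+1)$ of a space-time white noise $W$ on the circle. Let $K^N_\eta=\pi^{-1}\mathrm{Im}\,\kappa(\cdot-\ii\eta)$ be the periodization of $K_\eta$.

\begin{lemma}\label{l:lin}
Let $x$ solve Eq.~\eqref{eq:dbm} with an additional drift $e$. Suppose that $x$ is rigid and $\|e\|\prec e_*$, both uniformly on $[0,t]$, where $t\le N\log N$. Then, for $1\le\eta\le10N$,
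\[
h_t(z)=h_0(z+\ii\pi t)+\sigma\int_0^t\!\!\int_0^NK^N_{\eta+\pi(t-r)}(w-E)\,W(dw,dr)+O_\prec(1/\eta+te_*).
\]
\end{lemma}

\begin{proof}
Put $\eta_r=\eta+\pi(t-r)$ and apply It\^o's formula with Eq.~\eqref{eq:key}. The motion of $\eta_r$ cancels the term $\ii\pi s$, leaving
\[
d\,h_r(E+\ii\eta_r)=-\pi^{-1}\mathrm{Im}(\tfrac12s^2+bs')\,dr+\sum_jK^N_{\eta_r}(x_j-E)\,(\sigma\,dB_j+e_j\,dr).
\]
The drift is $O_\prec(\eta_r^{-2}+e_*)$. In the noise term, replace $x_j$ by $w\in[j,j+1)$. By rigidity, the error is a martingale whose quadratic variation grows at a rate $\prec\int_0^N|\partial_wK^N_{\eta_r}|^2dw\le C\eta_r^{-3}$. Integrating in $r$ proves the claim.
\end{proof}

\begin{lemma}\label{l:gauss}
A block structure can be coupled with a copy of $G$ so that $h(z)-\bar D=\sqrt{\nu_1}\,G(z)+O_\prec(1/\eta)$ for $1\le\eta\le10N$.
\end{lemma}

\begin{proof}
For a single block, apply Lemma~\ref{l:lin} to the stationary dynamics with $t=N\log N$, and subtract the mean over $E$. The initial term is then $O_\prec(N^{-10})$. Extending the stochastic integral to $r=-\infty$ with independent noise also costs $O_\prec(N^{-10})$. The resulting Gaussian field has covariance
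\[
\frac{\sigma^2}N\sum_{l\ne0}\int_0^\infty e^{-2\pi|l|(\eta+\eta'+2\pi r)/N}e^{2\pi\ii l(E-E')/N}dr
=\sum_{l\ge1}\frac{e^{-2\pi l(\eta+\eta')/N}}{\beta\pi^2l}\cos\frac{2\pi l(E-E')}N,
\]
which is that of $G$. It depends only on $z/N$ and $z'/N$. After rescaling, block $a$ therefore contributes $d_a\sqrt{\beta/\beta_a}\,G_a(z)+O_\prec(1/\eta)$, with independent copies $G_a$. The variances add up to $\nu_1$.
\end{proof}

\subsection{A distorted block as an approximate solution}

Put $t_0=\Lambda/3$ and, for $t_0\le t\le\Lambda$,
\[
g_t(w)=\sqrt{\nu_1-1}\,G(w+\ii\pi t),\qquad\Phi_t(w)=w+g_t(w).
\]
By Eq.~\eqref{eq:G} and Gaussian tail bounds, $\sup_t\|g_t^{(k)}\|\prec\Lambda^{-k}$ for every $k\ge0$. We replace $g$ by $0$ on the event $\sup_t\|g'_t\|>1/2$, whose probability is smaller than any power of $1/N$. Then $\Phi_t$ is a diffeomorphism of the circle.

\begin{lemma}\label{l:drift}
Given $g$, there is a smooth drift $e(t,x)$ with the following property. Let $y$ be a single block, and let $\tilde x$ solve Eq.~\eqref{eq:dbm} with the additional drift $e$, starting from $\tilde x(t_0)=\Phi_{t_0}(y)$. Then, as a set of points, $\tilde x(t)$ has the law of $\Phi_t(y)$. Moreover
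\[
\|e(t,x)\|\le\Theta\,\Lambda^{-2}\,(1+\|D^x\|),
\]
where $\Theta\prec1$ depends only on $g$.
\end{lemma}

\begin{proof}
Let $p_t$ be the density of $\Phi_t(y)$. At $x=\Phi_t(y)$, its ratio to the density of a single block is $e^{-\mathcal L(y)}$, where, dropping the index $t$,
\begin{equation}
\mathcal L(y)=\beta\sum_{j<k}\log\frac{\sin[\pi(\Phi(y_j)-\Phi(y_k))/N]}{\sin[\pi(y_j-y_k)/N]}+\sum_j\log\Phi'(y_j).
\label{eq:L}
\end{equation}
This function is smooth even where levels coincide. The density $p_t$ obeys the continuity equation with velocities $\partial_tg(y_j)$. That equation coincides with the Fokker--Planck equation of $\tilde x$ if we choose
\[
e_j(t,x)=\partial_tg(y_j)-\frac{\partial_j\mathcal L(y)}{\beta\,\Phi'(y_j)},\qquad y=\Phi^{-1}(x).
\]
By the parabolic maximum principle, $p_t$ dominates the density of $\tilde x(t)$ killed on leaving any smooth compact domain of collision-free configurations. Since $e$ is bounded, Girsanov's theorem shows that $\tilde x$ has no collisions. Exhausting the domain and comparing total masses, we find that $\tilde x(t)$ has density $p_t$.

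It remains to bound $e$. Put $q(w,w')=[g(w)-g(w')]/(w-w')$ and $R=\partial_w\log(1+q)$. Then
\[
\beta^{-1}\partial_j\mathcal L=\sum_{k\in\Z}R(y_j,y_k)+b\,\frac{g''(y_j)}{\Phi'(y_j)} .
\]
The bounds on $g$ give, simultaneously for all $t,w,w'$,
\[
|q|\prec\frac1{\Lambda+|w-w'|},\qquad|\partial_{w'}q|\prec\Lambda^{-2},\qquad|\partial_{w'}R|\prec\frac{1}{\Lambda(\Lambda+|w-w'|)^2}.
\]
By Eq.~\eqref{eq:ibp}, replacing the sum over $k$ by an integral costs $O_\prec(\Lambda^{-2})\|D^y\|$, and $\|D^y\|\le\|D^x\|+\|g\|$. The integral is given by
\[
\frac1{\Phi'(w)}\int R\,dw'=\pv\int\frac{dw'}{(w-w')(1+q)}
=-\pv\int\frac{q\,dw'}{w-w'}+\pv\int\frac{q^2\,dw'}{(w-w')(1+q)} .
\]
The first term on the right equals $\partial_tg(w)$, because $G$ is harmonic. The second is $O_\prec(\Lambda^{-2})$. The leading terms in $e_j$ therefore cancel, and the bound follows.
\end{proof}

\subsection{Coupling with the true spectrum}

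Let $(y(0),G^y)$ be a single block and its field from Lemma~\ref{l:gauss}, and take $G$ independent of them. The field $G^x=(G^y+\sqrt{\nu_1-1}\,G)/\sqrt{\nu_1}$ is again a copy of $G$. We draw $x(0)$ from its conditional law given $G^x$ in the coupling of Lemma~\ref{l:gauss}.

We then run $x$ and $y$ with a common noise, independent of all these variables. In particular $y(t_0)$ is independent of $G$. At time $t_0$ we start $\tilde x$ from $\Phi_{t_0}(y(t_0))$, still with the same noise. By Lemma~\ref{l:drift}, the window of $\tilde x(\Lambda)$ has the law of $\widetilde Y$. The maximum principle for $\tilde x-y$ and Gronwall's inequality show that, uniformly on $[t_0,\Lambda]$, the process $\tilde x$ is rigid and $\|e\|\prec\Lambda^{-2}$.

\begin{lemma}\label{l:contr}
Let $t_1=2\Lambda/3$ and $\bar v=\bar D^x_0-\bar D^y_0$. Then $\|x(t_1)-\tilde x(t_1)-\bar v\|\prec1/\Lambda$.
\end{lemma}

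\begin{proof}
The noise terms in Lemma~\ref{l:lin} are the same for $x$ and $y$. Hence, for $1\le\eta\le10\Lambda$,
\[
h^x_{t_0}(z)-h^y_{t_0}(z)=\bar v+(K_\eta*g_{t_0})(E)+O_\prec(1/\eta).
\]
By Eq.~\eqref{eq:hdiff}, $h^{\tilde x}_{t_0}-h^y_{t_0}$ is given by the same expression without $\bar v$. So $h^x_{t_0}-h^{\tilde x}_{t_0}=\bar v+O_\prec(1/\eta)$.

Fix $\epsilon<\delta/2$, and put $\ell=\Lambda N^{-\epsilon}$ and $v=x-\tilde x-\bar v$. Lemma~\ref{l:lin} on $[t_0,t]$ and Eq.~\eqref{eq:hdiff} give
\[
\mathcal A(t):=\max_j\Big|\sum_{k\in\Z}K_\ell(j-k)\,v_k(t)\Big|\prec1/\ell\qquad(t_0\le t\le t_1).
\]
By rigidity, the coefficients in Eq.~\eqref{eq:par} satisfy $c_{jk}\ge(|j-k|+2\ell)^{-2}\ge K_\ell(j-k)/(2\ell)$ with overwhelming probability. Also $\sum_{k\in\Z}K_\ell(k)=\coth\pi\ell\ge1$. At an extremum of $v$ all differences $v_j-v_k$ have the same sign, so
\[
\frac{d}{dt}\|v\|\le-\frac{\|v\|-\mathcal A}{2\ell}+\|e\| .
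\]
Thus $\|v(t_1)\|\prec e^{-N^\epsilon/6}+1/\ell$. Since $\epsilon$ is arbitrary, the lemma follows.
\end{proof}

\subsection{Exact coupling inside the window}

We fix $J$ and translate $x$ by $-\bar v$, which does not change its window. Let $\hat x$ start from $x(t_1)$ and solve Eq.~\eqref{eq:dbm} with an adapted additional drift $u$. We switch $u$ off permanently if the cost $\int\sum_ju_j^2\,dt$ reaches a deterministic value $\mathcal C$. By Girsanov's theorem $\hat x$ has no collisions, and its law has relative entropy at most $\beta\mathcal C/4$ with respect to that of $x$. Pinsker's inequality gives
\begin{equation}
\dtv\big(\hat x(\Lambda),x(\Lambda)\big)\le\sqrt{\mathcal C}.
\label{eq:pinsker}
\end{equation}
We choose $u$ in two steps so that $v=\hat x-\tilde x$ vanishes in the window at time $\Lambda$. Below, $e$ stands for $e(t,\tilde x(t))$, and
\[
L=\max(n,\Lambda),\qquad\lambda=(\log N)^2/\Lambda,\qquad\tau=\Lambda^{-1/3},\qquad t_2=\Lambda-\tau .
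\]

\emph{Step 1: damping.} Let $I$ be the set of labels within $5L$ of $J$ modulo $N$. On $[t_1,t_2]$ take $u_j=e_j-\lambda v_j$ for $j\in I$, and $u_j=0$ otherwise. The damping term respects the maximum principle, so $\|v\|\prec1/\Lambda$ throughout. The cost of this step is $O_\prec(L/\Lambda^3)$. We claim that
\begin{equation}
\sum_{|j-J|\le2L}|v_j(t_2)|\prec1 .
\label{eq:leak}
\end{equation}

If $10L\ge N$, then $I$ contains every label and $\|v\|$ decays at rate $\lambda$, which proves the claim. Otherwise, choose a smooth periodic $\chi$ with values in $[0,1]$ and $\|\chi^{(k)}\|\le C_kL^{-k}$. Let it equal $1$ within $3L$ of $J$ and vanish beyond $4L$, modulo $N$. Put
\[
\mathcal M=\sum_j\Big|\int_{\tilde x_j}^{\hat x_j}\chi\Big|,\qquad\varsigma_j=\mathrm{sgn}\,v_j .
\]
Since $v_j$ is absolutely continuous in time, no local time appears, and $d\mathcal M=\sum_j\varsigma_j\,d\!\int_{\tilde x_j}^{\hat x_j}\chi$.

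The interaction contributes the drift $\Xi(\hat x)-\Xi(\tilde x)$, where $\Xi(x)=\sum_j\varsigma_j\chi(x_j)F_j(x)$. At any configuration $x$ on the segment from $\tilde x$ to $\hat x$, the inequality $v_j\varsigma_k\le|v_j|$ gives
\[
v_j\,\partial_j\Xi\le|v_j|\,T_j,\qquad
T_j=\sum_{k\in\Z,\,k\ne j}\frac{\chi(x_k)-\chi(x_j)-\chi'(x_j)(x_k-x_j)}{(x_k-x_j)^2}.
\]
These configurations are rigid. Using Taylor's formula for $|x_k-x_j|\le L$ and summing the other terms symmetrically, we get $|T_j|\le CL/(L+|j-J|)^2$ for $|j-J|\le N/2$. The interaction drift is therefore at most $C\|v\|$.

The It\^o correction is $O(\|v\|/L)$. By rigidity, only labels in $I$ meet the support of $\chi$. The additional drifts thus contribute $-\lambda\mathcal M+O(\|v\|\,\|e\|+\lambda\|v\|^2)$. Altogether, with overwhelming probability,
\[
d\mathcal M\le(-\lambda\mathcal M+C\|v\|)\,dt+d\mathcal N,
\]
where the martingale $\mathcal N$ has quadratic variation at most $C\|v\|^2/L$ per unit time. Multiplying by $e^{\lambda t}$ and integrating gives $\mathcal M(t_2)\prec1$. This proves Eq.~\eqref{eq:leak}.

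\emph{Step 2: meeting.} If $10L\ge N$, let $A$ contain every label. Otherwise, rigidity provides a gap of $\tilde x(t_2)$ of length at least $1/2$ among the labels in $[J-L,J]$, and another among those in $[J+L,J+2L]$. Let $A$ be the periodic set of labels between these two gaps. It contains $J,\dots,J+n$. Write $|v|_A^2$ for the sum of $v_j^2$ over one period of $A$. Equation~\eqref{eq:leak} and $\|v\|\prec1/\Lambda$ give $|v(t_2)|_A^2\prec1/\Lambda$.

On $[t_2,\Lambda)$ take $u_j=0$ outside $A$, and
\[
u_j=e_j-\frac{v_j}{\Lambda-t}+\sum_{k\in\Z\setminus A}c_{jk}(v_j-v_k)\qquad(j\in A).
\]
For $j\in A$, Eq.~\eqref{eq:par} becomes $\dot v_j=-\sum_{k\in A}c_{jk}(v_j-v_k)-v_j/(\Lambda-t)$. The maximum principle still gives $\|v\|\prec1/\Lambda$. Since $c_{jk}$ is symmetric and positive,
\[
|v(t)|_A\le|v(t_2)|_A\,(\Lambda-t)/\tau .
\]
So $v$ vanishes on $A$ at time $\Lambda$, unless the drift has been switched off.

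To bound the cost, we check that the two gaps stay open. For each of them take a smooth bump $\varphi\ge0$ of fixed shape, supported in the gap and equal to $1$ on an interval of length $1/4$. The nonnegative process $\sum_j\varphi(\tilde x_j)$ starts from $0$, and after symmetrization its drift is $O_\prec(1)$. By optional stopping, a level reaches that interval before time $\Lambda$ with probability at most $N^\epsilon\tau$. If this happens for neither gap, then $c_{jk}\prec|j-k|^{-2}$ for $j\in A$ and $k\notin A$. The cost of this step is then
\[
O_\prec\big(\tau L\Lambda^{-4}+(\Lambda\tau)^{-1}+\tau\Lambda^{-2}\big).
\]

Now choose $\mathcal C=N^\epsilon(n/\Lambda^3+\Lambda^{-2/3})$. With probability at least $1-3N^\epsilon\tau$, the drift is never switched off, and the windows of $\hat x(\Lambda)$ and $\tilde x(\Lambda)$ coincide. Combining this with Eq.~\eqref{eq:pinsker} and averaging over $J$ proves Theorem~\ref{th:law}. \qed

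\section{Symmetry detection from $n$ levels}
\label{sec:detect}

\subsection{The first threshold}

We prove Theorem~\ref{th:first}, starting with $0<\xi<\infty$. By Theorem~\ref{th:law} we may replace $X$ by $\widetilde Y$. Since $G$ is stationary and independent of $y$, we may write $\widetilde Y_j=Y_j+g_\Lambda(Y_j)-g_\Lambda(0)$.

\emph{The limiting fields.} Let $\mathcal H$ be the Hilbert space of functions on $\R$, modulo constants, with
\[
\|\psi\|_{\mathcal H}^2=\frac\beta2\iint\frac{(\psi(u)-\psi(u'))^2}{(u-u')^2}\,du\,du' .
\]
Let $\phi$ be the Gaussian field with Cameron--Martin space $\mathcal H$, and $Z(\psi)$ the associated centred Gaussian variable of variance $\|\psi\|^2_{\mathcal H}$. The covariance of $\phi$ is $-(\beta\pi^2)^{-1}\log|u-u'|$. By Eq.~\eqref{eq:G} and $\Lambda=o(N)$, the function $g_\Lambda(\Lambda u)-g_\Lambda(0)$ converges in law, locally in $C^2$, to a smooth Gaussian function $\gamma(u)$. Take $\gamma$ independent of $\phi$. Up to a common factor, $\phi$ and $\phi+\gamma$ have the covariances~\eqref{eq:cov}.

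Let $\Pi$ be the projection onto the orthogonal complement of the functions that are constant on $(0,\xi)$. The restriction of $\phi$ to $(0,\xi)$ generates the same $\sigma$-field as the variables $Z(\Pi\psi)$. A shift by $\psi$ multiplies its law by
\begin{equation}
\exp\big[Z(\Pi\psi)-\tfrac12\|\Pi\psi\|^2_{\mathcal H}\big].
\label{eq:CM}
\end{equation}
Since $\gamma$ is smooth, the two restricted laws are equivalent, so $\Delta(\xi)<1$. Their covariances differ, so $\Delta(\xi)>0$. Cutting off $\gamma$ on the scale $\xi$ also shows that $\Delta(\xi)=O(\xi)$ as $\xi\to0$.

\emph{Lower bound.} Let $f\in C_c^\infty(0,\xi)$ have zero integral, and put $f_\Lambda=f(\cdot/\Lambda)/\Lambda$. Applying Eq.~\eqref{eq:ibp} to a primitive of $f_\Lambda$ gives
\[
\sum_{j\le n}f_\Lambda(j)(Y_j-j)=\int f_\Lambda(w-J)D^y(w)\,dw+O_\prec(1/\Lambda).
\]
As $\|f_\Lambda-K_\eta*f_\Lambda\|_{L^1}\le C\eta/\Lambda$, we may replace $D^y(w)$ by $h^y(w+\ii\sqrt\Lambda)$. By Lemma~\ref{l:gauss}, these statistics converge jointly to $\phi(f)$. For $\widetilde Y$ they converge to $\phi(f)+\int f\gamma$. Total variation is lower semicontinuous, so $\liminf\dtv(\widetilde Y,Y)\ge\Delta(\xi)$.

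\emph{Upper bound.} We view the whole block from level $J$, so that $0=y_0<\dots<y_{N-1}<N$ has the density~\eqref{eq:cbe}. For compactly supported $\psi$, let $\mathcal T_\psi$ send $y_j$ to $y_j+\psi(y_j/\Lambda)-\psi(0)$, where $\psi(\cdot/\Lambda)$ is periodized. The density of $\mathcal T_\psi^{-1}y$ relative to $y$ is $e^{\mathcal L}$, with $\mathcal L$ as in Eq.~\eqref{eq:L} but without the Jacobian term $j=0$. Taylor's formula in the amplitude of $\psi$ gives $\mathcal L=Z_N(\psi)-\frac12V_N(\psi)$. Here $Z_N$ is linear in $\psi$, $\E Z_N=0$, and
\[
V_N(\psi)=\big(1+O(\|\psi'\|/\Lambda)\big)\Big[\frac\beta2\sum_j\sum_{k\in\Z,\,k\ne j}\frac{(\psi(y_j/\Lambda)-\psi(y_k/\Lambda))^2}{(y_j-y_k)^2}+\sum_{j\ne0}\frac{\psi'(y_j/\Lambda)^2}{\Lambda^2}\Big].
\]
This has two consequences.

(i) Rigidity and Pinsker's inequality give $\dtv(\mathcal T_\psi y,y)\le(\E V_N)^{1/2}\le C\|\psi'\|$, where $C$ depends on the support of $\psi$. The compositions $\mathcal T_{\psi_2}^{-1}\mathcal T_{\psi_1}$ and $\mathcal T_{-\psi}\mathcal T_\psi$ are maps of the same kind. For functions with a fixed support and bounded $C^2$ norms, we obtain
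\[
\dtv(\mathcal T_{\psi_1}y,\mathcal T_{\psi_2}y)\le C\|\psi_1'-\psi_2'\|+O(1/\Lambda),\qquad
\dtv(\mathcal T_\psi y,\mathcal T_{-\psi}^{-1}y)=O(1/\Lambda).
\]

(ii) On the event $\Omega=\{\max_j|y_j-j|\le\sqrt\Lambda\}$, the Riemann sum $V_N(\psi)$ converges uniformly to $\|\psi\|^2_{\mathcal H}$. This event has probability tending to one for $\mathcal T_{t\psi}^{-1}y$, for every real $t$. Hence $\E[e^{tZ_N(\psi)}\mathbf 1_\Omega]\to\exp(t^2\|\psi\|^2_{\mathcal H}/2)$. By linearity, $Z_N$ converges to $Z$ in finite-dimensional distributions. The densities $e^{\mathcal L}$ and their limits all have mean one, so they are uniformly integrable.

Multiply $g_\Lambda(\Lambda u)-g_\Lambda(0)$ and $\gamma$ by a cutoff equal to $1$ near $[0,\xi]$. With probability tending to one, this leaves the window unchanged. By (i) and Eq.~\eqref{eq:CM}, we may replace both functions by one that takes finitely many values $\psi_k\in C_c^\infty$, with probabilities $p_k$. The cost in total variation is arbitrarily small.

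Next, we may add to $\psi_k$ any function in $C_c^\infty$ that is constant near $[0,\xi]$, again without changing the window. Such functions are dense in $\ker\Pi$, by dilation, truncation and mollification. We can thus make $\|\psi_k-\Pi\psi_k\|_{\mathcal H}$ arbitrarily small. The distance between windows is at most the distance between whole configurations, which by (i) and (ii) tends to
\[
\frac12\,\E\Big|\sum_kp_k\exp\big[Z(\psi_k)-\tfrac12\|\psi_k\|^2_{\mathcal H}\big]-1\Big| .
\]
By Eq.~\eqref{eq:CM}, this is arbitrarily close to $\Delta(\xi)$. This settles $0<\xi<\infty$. The case $\xi=0$ follows because the distance is nondecreasing in $n$.

\emph{Estimating $\nu_1$.} Let $\xi=\infty$. Fix $f\in C_c^\infty(0,1)$ with $\int f=\int uf=0$ and $\mathrm{Var}\,\phi(f)=1$. For an integer $M$, set
\begin{equation}
\hat\nu_1=\frac1M\sum_{k=0}^{M-1}\Big[\frac1{M\Lambda}\sum_{j\le n}f\Big(\frac j{M\Lambda}-k\Big)\frac{nX_j}{X_n}\Big]^2 .
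\label{eq:est}
\end{equation}
This depends only on ratios of gaps, and $n/X_n\to1$ by rigidity. For fixed $M$, the argument for the lower bound shows that the brackets converge to a centred stationary Gaussian sequence. Its covariance at lag $k$ is
\[
\frac1{2\beta\pi^2}\int_\R\frac{|\hat f(\omega)|^2}{|\omega|}\Big(1+(\nu_1-1)e^{-2\pi|\omega|/M}\Big)e^{\ii k\omega}\,d\omega .
\]
At $k=0$ this tends to $\nu_1$ as $M\to\infty$. By the Riemann--Lebesgue lemma it tends to $0$ as $k\to\infty$, uniformly in $M$. Hence $\hat\nu_1\to\nu_1$ in probability if $M\to\infty$ slowly enough. For a single block the limit is $1$, so $\dtv(X,Y)\to1$. \qed

\subsection{The second threshold}

Part (a) of Theorem~\ref{th:second} follows from Theorem~\ref{th:law}, since the law of $\widetilde Y$ involves the blocks only through $\nu_1$. For part (b), fix $J$ and put $\eta=\Lambda^{1+\delta/4}$ and $\eta_t=\eta+\pi(\Lambda-t)$. Define
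\[
Q_t=\frac{3\eta^2}n\int_{J+n/3}^{J+2n/3}|s_t(E+\ii\eta_t)|^2\,dE .
\]
We show that $\nu_2$ contributes to $Q_\Lambda$ at order $1/\eta$, and that all errors are smaller.

\emph{Measuring $Q_\Lambda$.} The window determines $D(x_J+w)-D(x_J)$ for $0\le w\le X_n$. In Eq.~\eqref{eq:hs} we may subtract the constant $D(x_J)$. Restricting the integral to the window then changes $s$ by $O_\prec(1/n)$ in the relevant range of $E$. Shifting that range by $x_J-J\prec1$ changes $Q_\Lambda$ by $O_\prec(1/n)$. So $Q_\Lambda$ equals a function of $X$ up to $O_\prec(\eta/n)$.

\emph{Evolution.} Rigidity and $\int_0^N|\kappa'(w-z)|\,dw\le\pi/\eta$ give
\begin{equation}
\max_j|\partial_jQ_t|\prec1/n,\qquad\sum_j|\partial_jQ_t|\prec1 .
\label{eq:grad}
\end{equation}
Differentiating Eq.~\eqref{eq:key} in $z$, we find
\[
d\,s_t(E+\ii\eta_t)=(ss'+bs'')\,dt+\sigma\sum_j\kappa'_j\,dB_j .
\]
The drift is $O_\prec(\eta^{-3})$. By Eq.~\eqref{eq:ibp}, $\sum_j|\kappa'_j|^2$ differs from the corresponding integral by $O_\prec(\eta^{-4})$. By Eq.~\eqref{eq:grad}, the martingale part of $Q_t$ has quadratic variation $O_\prec(\Lambda/n)$. Therefore
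\begin{equation}
Q_\Lambda=Q_0+C_0+O_\prec\big(\Lambda/\eta^2+\sqrt{\Lambda/n}\big),
\label{eq:Qev}
\end{equation}
where the number $C_0$ depends only on $N,\beta,\Lambda,\eta$.

\emph{Mean.} For a circular ensemble with $M$ eigenphases $\theta_j$ and $l\le M$, the form factor $\E|\sum_je^{\ii l\theta_j}|^2$ equals~\cite{HKSSZ}
\[
2l-l\sum_{k=1}^l\frac1{k+(M-1)/2},\qquad l,\qquad\frac l2+\frac l4\sum_{k=1}^l\frac1{M+1/2-k}
\]
for index $1$, $2$ and $4$ respectively, Kramers pairs being counted once. For block $a$ and $l\le N_a/2$, this is
\[
\frac{2l}{\beta_a}\Big[1-\Big(\frac2{\beta_a}-1\Big)\frac l{N_a}+O(l^2/N^2)\Big].
\]
We insert this into $s(z)=\frac{2\pi\ii}N\sum_{l\ge1}\sum_je^{2\pi\ii l(z-x_j)/N}$, where larger $l$ are exponentially suppressed. Since the blocks are independent and rotation invariant,
\begin{equation}
\E Q_0=\nu_1\,\frac{8\pi^2\eta^2}{\beta N^2}\sum_{l\ge1}l\,e^{-4\pi l\eta_0/N}-\frac{\nu_2}{4\pi\beta\eta}+o(1/\eta).
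\label{eq:Qmean}
\end{equation}

\emph{Variance.} Fix $z=E+\ii\eta_0$, and write $s_0=\sum_ad_as_a$ as a sum over blocks. Consider the variables $\zeta=\eta^{k+1}s_a^{(k)}(z)$ and their conjugates, which are all $O_\prec(1)$. Put $\mathring Q=Q_0-\E Q_0$. We claim that $\E[\mathcal P\mathring Q]\prec\eta/n$ for every fixed monomial $\mathcal P$ in these variables.

Differentiating Eq.~\eqref{eq:loop} for block $a$ in $z$, with $f$ held fixed, gives
\begin{equation}
\ii\pi\mu_a\,\E[\zeta f]=\beta_a^{-1}\E[\mathcal Vf]-\eta^{-1}\E[\mathcal Rf],\qquad
\mathcal V=\eta^{k+1}\sum_{j\in a}(\partial_z^k\kappa_j)\,\partial_j .
\label{eq:rec}
\end{equation}
Here $\mathcal R=\eta^{k+2}(\frac12s_a^2+b_as_a')^{(k)}$, with $b_a=\beta_a^{-1}-\frac12$, is a polynomial in the variables. Now sum Eq.~\eqref{eq:cot} over the block, differentiate in $z$ and $z'$, and set $z'=z$ or $z'=\bar z$. This shows that $\mathcal V$ maps each variable to a bounded constant, plus $\eta^{-1}$ times a linear combination of variables with bounded coefficients. Also $\mathcal V\mathring Q\prec\eta/n$, by Eq.~\eqref{eq:grad} and $\eta^{k+1}\sum_j|\partial_z^k\kappa_j|\prec\eta$.

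Write $\mathcal P=\zeta\mathcal P'$ and apply Eq.~\eqref{eq:rec}, or its conjugate, to $f=\mathcal P'\mathring Q$. Up to $O_\prec(\eta/n)$, this expresses $\E[\mathcal P\mathring Q]$ through finitely many terms of the same form. Each of them has lower degree or carries a factor $1/\eta$. Terms of degree zero vanish. Iterating, we get $\E[\mathcal P\mathring Q]\prec\eta/n+\eta^{-p}$ for every $p$, which proves the claim. Applying it to $\eta^2|s_0(z)|^2$ and averaging over $E$ gives
\[
\mathrm{Var}\,Q_0\prec\eta/n .
\]

For $n\ge\Lambda^{3+\delta}$, each of the errors $\eta/n$, $\Lambda/\eta^2$, $\sqrt{\Lambda/n}$ and $\sqrt{\eta/n}$ is at most $\Lambda^{-\delta/8}/\eta$. Subtract the known terms in Eqs.~\eqref{eq:Qev} and~\eqref{eq:Qmean} from the measured value of $Q_\Lambda$, and multiply by $-4\pi\beta\eta$. The result is $\nu_2+o(1)$ in probability. \qed

\section{Illustrations}
\label{sec:ill}

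The examples below use block structures that occur in many-body physics. The statements concern the corresponding random matrix models of Sec.~\ref{sec:setting}.

\subsection{The average gap ratio}

The distortion~\eqref{eq:distorted} multiplies each gap by a value of $\Phi_\Lambda'$, and $\Phi''_\Lambda\prec\Lambda^{-2}$. Suppose $n\le\Lambda^{3-\delta}$. By Theorem~\ref{th:law}, $X$ can be coupled to a single block so that, with probability tending to one, every gap ratio agrees up to a factor $1+O(N^\epsilon\Lambda^{-2})$. The average $\langle r\rangle$ used in Ref.~\cite{GMVA} thus moves by much less than $n^{-1/2}$. The same ratios, kept in their order, nevertheless give $\nu_1$ through Eq.~\eqref{eq:est} as soon as $n\gg\Lambda$.

\subsection{Finite groups}

Let a finite group $\Gamma$ act by a multiple of its regular representation. An irreducible representation of dimension $d$ then occurs $Nd/|\Gamma|$ times. Without time reversal, $\beta=\beta_a=2$ and $\nu_1=\sum d^2=|\Gamma|$.

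Suppose instead that a time reversal of square one commutes with $\Gamma$ and survives the perturbation, so that $\beta=1$. The blocks then depend on the Frobenius--Schur indicator $\iota$ of the representation~\cite{Dyson3,KR}:
\[
(\beta_a,d_a,\mu_a)=
\begin{cases}
(1,\ d,\ d/|\Gamma|)&\text{for a real representation, }\iota=1,\\
(2,\ 2d,\ d/|\Gamma|)&\text{for a conjugate pair, }\iota=0,\\
(4,\ 2d,\ d/(2|\Gamma|))&\text{for a quaternionic representation, }\iota=-1.
\end{cases}
\]
Hence $\nu_1=\sum d^2$ and $\nu_2=|\Gamma|\sum\iota d$. By the Frobenius--Schur formula,
\[
\nu_1=|\Gamma|,\qquad\nu_2=|\Gamma|\cdot\#\{\mathsf g\in\Gamma:\mathsf g^2=1\}.
\]
The first threshold reveals the order of the group, and the second its number of involutions.

\subsection{Clock, Floquet and anyonic chains}

Table~\ref{tab} lists the invariants for the block structures found in Ref.~\cite{GMVA}, together with two groups. The Floquet chain has two equal sectors. The Fibonacci chain has two sectors whose sizes differ by the square of the golden ratio. Exact symmetries of these two kinds give clearly different values of $\langle r\rangle$, about $0.423$ and $0.453$~\cite{GMVA}. Once they are broken, no test separates them with $\Lambda^{3-\delta}$ levels, while $\Lambda^{3+\delta}$ levels suffice.

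\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
Block structure & $\nu_1$ & $\nu_2$\\
\hline
Single orthogonal block & 1 & 1\\
Floquet chain, two equal blocks & 2 & 4\\
Fibonacci chain & 2 & 5\\
Clock model, $m$ equal blocks & $m$ & $m^2$\\
Dihedral group of order 8 & 8 & 48\\
Quaternion group & 8 & 16\\
\hline
\end{tabular}
\caption{Limiting invariants for a time-reversal invariant perturbation ($\beta=1$).}
\label{tab}
\end{table}

\section{Summary, relation to previous works and perspectives}
\label{sec:end}

In the circular model, a weakly broken symmetry acts on up to $\Lambda^{3-\delta}$ levels as a Gaussian distortion of a single block. The variance of this distortion measures $\nu_1$ and becomes detectable at $n\asymp\Lambda$. Further information first appears at $n=\Lambda^{3+o(1)}$, through $\nu_2$.

\subsection{Relation to previous results}

The role of $\Lambda$ and the two-point function of the crossover are classical~\cite{FKPT,GW,PS}. The covariance~\eqref{eq:cov} is equivalent to the enhanced ramp of the form factor for nearly conserved sectors~\cite{WS}. Gaussian limits for linear statistics of Dyson's Brownian motion were proved in Refs.~\cite{Spohn,DJ}, and the latter locates their transition at the corresponding mesoscopic scale. That $\nu_1$ can be seen when $n\gg\Lambda$ is therefore expected from earlier work. The contributions here are the joint law, the resulting bounds on all tests, the exact crossover and the second threshold.

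The closest rigorous work on coupled blocks is that of Stone, Yang and Yin~\cite{SYY}. They allow Wigner blocks and deterministic couplings, and prove universality of correlation functions of fixed order. Numerical evidence that local statistics lose a symmetry before the eigenstates do is given in Ref.~\cite{Dutta}. Smooth deterministic changes of variables between one-matrix models were constructed in Refs.~\cite{Shch,BFG}.

Several tools are borrowed. The coupling~\eqref{eq:par} comes from Ref.~\cite{BEYY}. Its combination with the maximum principle and characteristics follows Ref.~\cite{Bourgade}; see also Refs.~\cite{LSY,HL}. Equation~\eqref{eq:leak} is a finite-speed estimate in the spirit of Ref.~\cite{BY}. Lemma~\ref{l:drift} adapts the local equilibrium ansatz of the relative entropy method~\cite{Yau}, and forcing two diffusions to meet by a drift follows Ref.~\cite{ATW}. The use of Eq.~\eqref{eq:L} to obtain Gaussian limits is due to Johansson~\cite{Joh}.

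\subsection{Perspectives}

We have not treated Gaussian ensembles, whose density of states varies, nor bounded $\Lambda$. For a local many-body Hamiltonian, the random matrix description remains a hypothesis. Within the present model, the expansion of the form factor suggests further thresholds at $n\approx\Lambda^{2k+1}$, where $\sum_a\mu_a^{-k}$ would become visible for orthogonal blocks. For unitary blocks this expansion stops at its first term. We conjecture that their sizes cannot be detected from any fixed power of $\Lambda$ levels.

\end{document}
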